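\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.37in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Asymptotic group invariance for randomization:\\
a corrected theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A randomization test compares a statistic with its values along an
  orbit of a group. The main theorem of \citet{KASHLAK2022} asserts
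  that, for Lipschitz statistics and a normal L\'evy family of groups,
  the randomization distribution and a conditional distribution of the
  statistic agree in the limit. This work shows that the assertion is
  false as stated and gives an elementary proof of a sharp correction.
  If the statistics converge at every point of $\R^\infty$, their limit
  is a constant, and the asserted convergence holds at every other
  threshold for the classical compact groups, the permutations, and the
  reflections. The proof uses neither concentration of measure nor
  martingales. The excluded threshold cannot be restored, and the
  admissible groups are characterized. If the statistics converge only
  almost surely, the assertion fails even for the sample mean, and a
  necessary and sufficient condition for convergence in mean is given.
\end{abstract}

\section{Introduction}

A function of many variables that depends only weakly on each of them
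hardly notices a change in the first few. It is therefore nearly
invariant under any fixed transformation of finitely many coordinates.
A randomization test, however, moves all of the coordinates at once.
When does the first kind of invariance imply the second? More
precisely, let $X^{(n)}\in\R^n$ be random, let $T_n:\R^n\to\R$ have a
small Lipschitz constant, and let $\pi_g$ be a uniformly random element
of a compact group of orthogonal maps. The problem is to compare
$T_n(\pi_gX^{(n)})$ with $T_n(X^{(n)})$.

\begin{example}
  Let $X^{(n)}=(1,\ldots,1)$, and let $\pi_g$ attach independent fair
  signs to the coordinates. For $T_n(x)=x_1/n$, the original and the
  randomized statistic both tend to $0$, although they exceed $0$ with
  probabilities $1$ and $1/2$. For $T_n(x)=n^{-1}\sum_{i=1}^nx_i$, the
  original statistic equals $1$ and the randomized one tends to $0$.
\end{example}

Theorem~2.2 of \citet{KASHLAK2022} proposes a general answer, which is
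recalled as \eqref{eqn:claim} below. That statement cannot be proved at
full strength, because it is false. The main result of this work,
Theorem~\ref{thm:main} in Section~\ref{sec:main}, recovers its
conclusion, almost surely and in $L^1$, from the same moment and growth
assumptions. There are three qualifications. One threshold is excluded.
The groups must satisfy a condition, which is automatic for the
classical compact groups, the permutations, and the reflections.
Finally, the definition $T=\lim T_n$ of a function on $\R^\infty$, made
in that paper, is taken literally, so that the limit exists at every
point. The proof is a gliding hump argument followed by Markov's
inequality.

Section~\ref{sec:counter} shows by example that none of the three
qualifications can be dropped. The third is restrictive, and it rules
out the sample mean, which \citet{KASHLAK2022} intends to cover.
Section~\ref{sec:as} therefore treats statistics that converge only
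almost surely.

The exact theory of randomization tests under invariance is presented
in Chapter~15 of \citet{LEHMANN2005}. The asymptotic theory goes back
to \citet{HOEFFDING1952}, and \citet{ROMANO1990} studied these tests
without invariance. \citet{CHUNG2013} showed that Hoeffding's
sufficient condition for a nonrandom limit of the randomization
distribution is also necessary, while \citet{CANAY2017} treat symmetry
that holds only in the limit. The closest work to this one is
\citet{KASHLAK2022} itself. The use of $\sum c_n^p<\infty$ through
Markov's inequality comes from its Lemma~2.3, and the concentration
step in Section~\ref{sec:as} comes from its Lemma~2.5. Both are proved
again here. The gliding hump is a classical device of summability
theory; see \citet{BOOS1995}. The constancy of $T$ is a relative of the
topological zero-one law \citep[Chapter~21]{OXTOBY1980}. No earlier
correction or second proof of the theorem is known to the present
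author.

\section{Asymptotic Invariance}
\label{sec:main}

Let $X=(X_1,X_2,\ldots)$ be a random real sequence on
$(\Omega,\mathcal{F},P)$. The first $k$ coordinates of a vector or
sequence $x$ are denoted by $x^{(k)}$, and $\norm{\cdot}$ is the
Euclidean norm. For each $n$, let $G_n$ be a compact group with Haar
probability measure $\rho_n$ and a continuous orthogonal representation
$g\mapsto\pi_g$ on $\R^n$, and let $T_n:\R^n\to\R$ be $c_n$-Lipschitz.
Write $\mathcal{S}_n$ for the $\sigma$-field of $G_n$-invariant Borel
sets, $\mathcal{T}_n=\sigma(T_n)$, and $\mathcal{F}_n$ for the preimage
of $\mathcal{S}_n\cap\mathcal{T}_n$ under $X^{(n)}$. The two quantities
to be compared are
\[
  R_n(t)=\rho_n\big(\{g: T_n(\pi_gX^{(n)})>t\}\big)
  \quad\text{and}\quad
  Q_n(t)=P\big(T_n(X^{(n)})>t\mid\mathcal{F}_n\big).
\]
The hypotheses of \citet[Theorem~2.2]{KASHLAK2022} are the following.
\begin{itemize}
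  \item[\bf A1] For some $p\ge1$, $\sum_nc_n^p<\infty$ and
  $\E\norm{X^{(k)}}^p<\infty$ for every $k$.
  \item[\bf A2] $\sigma_n:=n^{-1/2}c_n\norm{X^{(n)}}\to0$ almost surely.
  \item[\bf A3] The groups, with metrics $d_n$, form a normal L\'evy
  family. That is, there are $K,\kappa>0$ such that
  $\rho_n(\{g:d_n(g,A)\ge s\})\le Ke^{-\kappa ns^2}$ whenever $s>0$
  and $\rho_n(A)\ge1/2$.
\end{itemize}
Its conclusion, with no restriction on $t$, is that
\begin{equation}
  \label{eqn:claim}
  \abs{R_n(t)-Q_n(t)}\to0\quad\text{almost surely and in }L^1.
\end{equation}
Before the theorem, $T:\R^\infty\to\R$ is defined as the limit of the
$T_n$. This definition has a literal reading and a weaker one.
\begin{itemize}
  \item[\bf L1] $T(x)=\lim_nT_n(x^{(n)})$ exists in $\R$ for every
  real sequence $x$.
  \item[\bf L2] $Y=\lim_nT_n(X^{(n)})$ exists in $\R$ almost surely.
\end{itemize}

The \emph{standard groups} will mean the five families named in that
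paper: the reflections $\{-1,1\}^n$, the permutations $\mathbb{S}_n$,
the rotations $SO(n)$, the special unitary group of
$\mathbb{C}^{\lfloor n/2\rfloor}$, and the compact symplectic group of
$\mathbb{H}^{\lfloor n/4\rfloor}$. The last two act on the leading
coordinates of $\R^n$ and fix the rest, of which there are at most
three. For general groups, the relevant condition turns out to be that
randomization does not make the first few coordinates large.
\begin{itemize}
  \item[\bf D] For every $k\ge1$ and $\eps>0$, almost surely as
  $n\to\infty$,
  \[
    D_n(k,\eps):=
    \rho_n\big(\{g:c_n\norm{(\pi_gX^{(n)})^{(k)}}>\eps\}\big)\to0.
  \]
\end{itemize}

\begin{theorem}
  \label{thm:main}
  Assume L1 and A1. Then $T$ is a constant $\tau$. Assume further that
  A2 holds and the $G_n$ are standard groups or, more generally, that D
  holds. Then, for every $t\ne\tau$, both $R_n(t)$ and $Q_n(t)$
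  converge to $\ind{\tau>t}$ almost surely and in $L^1$. In particular,
  \eqref{eqn:claim} holds for every $t\ne\tau$.
\end{theorem}

\begin{proof}
  By A1, $c_n\to0$. Lemma~\ref{lem:hump} below shows that $T$ is
  constant, and Lemma~\ref{lem:groups} gives D for the standard groups.
  Put $\eps=\abs{t-\tau}/3$ and take $k$ from Lemma~\ref{lem:hump}. If
  exactly one of $T_n(y)$ and $\tau$ exceeds $t$, then
  $\abs{T_n(y)-\tau}\ge3\eps$. Hence, for $n>k$ and $y\in\R^n$,
  \[
    \big|\ind{T_n(y)>t}-\ind{\tau>t}\big|
    \le\ind{c_n\norm{y^{(k)}}>\eps}.
  \]
  Setting $y=\pi_gX^{(n)}$ and integrating over $g$ gives
  $\abs{R_n(t)-\ind{\tau>t}}\le D_n(k,\eps)\to0$ almost surely. Setting
  $y=X^{(n)}$, conditioning on $\mathcal{F}_n$, and using Markov's
  inequality gives
  \begin{equation}
    \label{eqn:sum}
    \E\sum_{n>k}\big|Q_n(t)-\ind{\tau>t}\big|
    \le\sum_{n>k}P\big(c_n\norm{X^{(k)}}>\eps\big)
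    \le\frac{\E\norm{X^{(k)}}^p}{\eps^p}\sum_{n>k}c_n^p<\infty.
  \end{equation}
  Thus $Q_n(t)\to\ind{\tau>t}$ almost surely. Both sequences lie in
  $[0,1]$, so they also converge in $L^1$.
\end{proof}

\begin{lemma}
  \label{lem:hump}
  Assume L1 and $c_n\to0$, and let $\tau=T(0)$. For each $\eps>0$,
  there is a $k$ such that
  \[
    \abs{T_n(y)-\tau}\le\eps+c_n\norm{y^{(k)}}
    \quad\text{for all }n>k\text{ and }y\in\R^n.
  \]
  In particular, $T(x)=\tau$ for every $x$.
\end{lemma}

\begin{proof}
  By the Lipschitz property, it is enough to find a $k$ that works for
  all $y$ with $y^{(k)}=0$. Suppose that there is none. Given any
  finite string $a\in\R^j$, choose $k>j$ with
  $c_m\norm{a}+\abs{T_m(0)-\tau}<\eps/3$ for all $m\ge k$. Then choose
  $n>k$ and $y\in\R^n$ with $y^{(k)}=0$ and $\abs{T_n(y)-\tau}>\eps$.
  The string $b=y+(a,0,\ldots,0)$ extends $a$, and
  $\norm{b^{(k)}}=\norm{b-y}=\norm{a}$. Therefore,
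  \[
    \abs{T_k(b^{(k)})-\tau}<\eps/3
    \quad\text{and}\quad
    \abs{T_n(b)-\tau}>2\eps/3.
  \]
  Repeating this step with $b$ in place of $a$, and so on, builds an
  infinite sequence $x$ for which $\abs{T_n(x^{(n)})-\tau}$ is
  infinitely often below $\eps/3$ and infinitely often above $2\eps/3$.
  This contradicts L1. For the last assertion, take $y=x^{(n)}$, let
  $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\begin{lemma}
  \label{lem:groups}
  For the standard groups, A2 and $c_n\to0$ imply D.
\end{lemma}

\begin{proof}
  For reflections,
  $c_n\norm{(\pi_gX^{(n)})^{(k)}}=c_n\norm{X^{(k)}}\to0$. For the other
  groups and $n\ge6$, the basis vectors $e_1,\ldots,e_{n-3}$ lie in one
  orbit. If $e_i=\pi_he_1$, then $(\pi_gx)_i=(\pi_{h^{-1}g}x)_1$, so
  the first $n-3$ coordinates of $\pi_gx$ have the same law under
  $\rho_n$. Their squares sum to at most $\norm{x}^2$, so each has
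  second moment at most $2\norm{x}^2/n$. Markov's inequality now gives
  $D_n(k,\eps)\le2k\sigma_n^2/\eps^2$ once $n-3\ge k$.
\end{proof}

For general groups, condition D cannot be weakened.

\begin{corollary}
  \label{cor:sharp}
  Fix $X$ and $(c_n)$ satisfying A1, and fix any groups $G_n$. Then
  \eqref{eqn:claim} holds for every sequence of $c_n$-Lipschitz
  functions satisfying L1 and every $t\ne\tau$ if and only if D holds.
\end{corollary}

\begin{proof}
  Sufficiency is Theorem~\ref{thm:main}. For necessity, take
  $T_n(x)=c_n\norm{x^{(\min\{k,n\})}}$, which satisfies L1 with
  $\tau=0$. The bound \eqref{eqn:sum} does not use D, so
  $Q_n(\eps)\to0$ almost surely. Since $R_n(\eps)=D_n(k,\eps)$ for
  $n\ge k$, \eqref{eqn:claim} gives D.
\end{proof}

\subsection{Remark on the original argument}

The proof above does not use A3, and it works for arbitrary
sub-$\sigma$-fields $\mathcal{F}_n$. The argument of
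\citet{KASHLAK2022} instead combines an exact identity on the limit
group $\bigcup_nG_n$, martingale convergence, and concentration of
measure. Each of these steps has a gap.

First, the limit group is said to be compact. This is offered as a
consequence of Tychonoff's theorem, but a compact group cannot be a
countable union of closed subgroups of infinite index, since each has
Haar measure zero. Second, the martingale step needs
$\mathcal{S}_n\cap\mathcal{T}_n$ to increase with $n$. For the sample
mean and permutations, these $\sigma$-fields are
$\sigma(x_1+\cdots+x_n)$, which do not increase. Third, the
concentration step applies a limit proved for each fixed $g$ to a $g$
that ranges over all of $G_n$, and then passes from $t>T(X)$ to
$t\ge T(X)$. Under L1 and D, Lemma~\ref{lem:hump} supplies the missing
uniformity in $g$. The passage to $t=T(X)$ cannot be repaired.

\section{Counterexamples}
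\label{sec:counter}

Every example in this section satisfies A1, A2, and A3. Condition A3 is
the standard concentration property of $SO(n)$ with the Hilbert-Schmidt
metric and of the reflections and permutations with the normalized
Hamming metric \citep{GROMOV1983,LEDOUX2001,MECKES2019}.

\subsection{The threshold $t=\tau$}

\begin{example}
  \label{ex:threshold}
  Let $X=(1,0,0,\ldots)$ and $T_n(x)=x_1/n$, with $c_n=1/n$ and $p=2$.
  Then $\sigma_n=n^{-3/2}$, and L1 holds with $\tau=0$. Clearly
  $Q_n(0)=1$. For $n\ge2$, however, $R_n(0)=1/2$ for rotations and
  reflections, and $R_n(0)=1/n$ for permutations. Thus
  \eqref{eqn:claim} fails at $t=0$.
\end{example}

This disproves the original theorem under either reading of the limit.
It also disproves the asymptotic size bound in
\citet[Corollary~2.6]{KASHLAK2022}. Indeed, for permutations and
$n\ge1/\alpha$, the critical value $\inf\{t:R_n(t)\le\alpha\}$ is $0$,
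so the test of nominal level $\alpha\in(0,1)$ rejects with probability
one.

\subsection{General normal L\'evy families}

\begin{example}
  \label{ex:group}
  Let $v_i=i^{-1/2}$, and let $G_n$ be the subgroup of $SO(n)$ fixing
  $v^{(n)}$. These groups are nested, and $G_n$ is isometrically
  isomorphic to $SO(n-1)$, so A3 holds. Let $X=(1,1,\ldots)$ and
  $T_n(x)=n^{-1/4}x_1$, with $c_n=n^{-1/4}$ and $p=5$. Then
  $\sigma_n=n^{-1/4}$, and L1 holds with $\tau=0$. Write
  $X^{(n)}=\lambda_nv^{(n)}+w$ with $w\perp v^{(n)}$, so that
  \[
    \lambda_n=\frac{\sum_{i\le n}i^{-1/2}}{\sum_{i\le n}i^{-1}}
    \ge\frac{\sqrt n}{1+\log n}
    \quad\text{and}\quad
    (\pi_gX^{(n)})_1=\lambda_n+(\pi_gw)_1.
  \]
  For $n\ge3$, $\pi_gw$ is uniform on a sphere of radius at most
  $\sqrt n$ in a subspace of dimension $n-1$. Hence $(\pi_gw)_1$ has
  second moment at most $2$. For any $t>0$ and all large $n$,
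  Chebyshev's inequality gives
  $1-R_n(t)\le2(\lambda_n-tn^{1/4})^{-2}\to0$, whereas $Q_n(t)=0$. Thus
  \eqref{eqn:claim} fails for every $t>0$.
\end{example}

\subsection{Limits that exist only almost surely}

In the next three examples, $c_n=n^{-1/2}$ and $p=3$. Conditions A2 and
L2 follow from the strong law of large numbers, and D follows from
Lemma~\ref{lem:groups}.

\begin{example}[The sample mean]
  \label{ex:mean}
  Let the $X_i$ be independent and identically distributed with mean
  $\mu>0$ and $\E\abs{X_1}^3<\infty$, and let
  $T_n(x)=n^{-1}\sum_ix_i$. For rotations or reflections,
  \begin{equation}
    \label{eqn:mean}
    \int T_n(\pi_gX^{(n)})^2\,d\rho_n(g)
    =n^{-2}\norm{X^{(n)}}^2=\sigma_n^2\to0
    \quad\text{almost surely}.
  \end{equation}
  Hence $R_n(t)\to0$ and $\E Q_n(t)\to1$ for every $t\in(0,\mu)$.
\end{example}

\begin{example}[Centred data]
  \label{ex:centred}
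  Let the $X_i$ be independent fair signs, $G_n=SO(n)$, and
  $T_n(x)=n^{-1}\sum_i\abs{x_i}$, so that $T_n(X^{(n)})=1$. Let $Z$ be
  a sequence of independent standard Gaussians. Under $\rho_n$, the
  vector $\pi_gX^{(n)}$ has the law of
  $\sqrt nZ^{(n)}/\norm{Z^{(n)}}$, at which $T_n$ tends almost surely
  to $\beta=\E\abs{Z_1}<1$. Hence $R_n(t)\to0$ and $Q_n(t)=1$ for every
  $t\in(\beta,1)$.
\end{example}

\begin{example}[Invariant data]
  \label{ex:invariant}
  Keep $G_n$ and $T_n$ from the last example, and let $X=\xi Z$, where
  $\xi$ is uniform on $\{1,2\}$ and independent of $Z$. The law of
  $X^{(n)}$ is rotation invariant. Since
  $\norm{X^{(n)}}/\sqrt n\to\xi$, the same calculation gives
  $R_n(t)\to\ind{\xi=2}$ almost surely for $t\in(\beta,2\beta)$.

  A set in $\mathcal{S}_n\cap\mathcal{T}_n$ is a union of centred
  spheres and also a union of level sets of $T_n$. If it contains the
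  sphere of radius $r>0$, it therefore contains every sphere with
  radius in $[r/\sqrt n,r\sqrt n]$. For $n\ge2$, iteration shows that
  it contains all nonzero vectors. Thus every event in $\mathcal{F}_n$
  has probability $0$ or $1$, and $Q_n(t)=P(T_n(X^{(n)})>t)\to1/2$.
\end{example}

The last example also contradicts the exact identity in
\citet[Theorem~2.1]{KASHLAK2022}, whose proof does not check that the
Haar average is $\mathcal{S}\cap\mathcal{T}$-measurable. The other four
examples remain counterexamples for any choice of the conditioning
$\sigma$-fields.

\section{Almost surely convergent statistics}
\label{sec:as}

The examples above show two obstructions under L2. The randomized
statistic may have the wrong centre, and $\mathcal{F}_n$ may be too
small to determine the limit. The next theorem shows that, for
convergence in mean away from the atoms of $Y$, there are no others. It
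assumes that
\begin{equation}
  \label{eqn:metric}
  \norm{\pi_gx-\pi_hx}\le d_n(g,h)\norm{x}
  \quad\text{for all }g,h\in G_n\text{ and }x\in\R^n.
\end{equation}
This comparison is used tacitly in \citet[Lemma~2.5]{KASHLAK2022}. It
holds for the Hilbert-Schmidt metric, but not for the normalized
Hamming metric. Let $m_n=\inf\{t:R_n(t)\le1/2\}$, which is a median of
the randomization distribution.

\begin{theorem}
  \label{thm:criterion}
  Assume L2, A2, A3, and \eqref{eqn:metric}, and let
  $C=\{t:P(Y=t)=0\}$. Then $R_n(t)-Q_n(t)\to0$ in $L^1$ for every
  $t\in C$ if and only if
  \begin{itemize}
    \item[(a)] $m_n\to Y$ in probability, and
    \item[(b)] $P(Y>t\mid\mathcal{F}_n)\to\ind{Y>t}$ in $L^1$ for every
    $t\in C$.
  \end{itemize}
\end{theorem}

\begin{proof}
  By \eqref{eqn:metric}, the function $f_n(g)=T_n(\pi_gX^{(n)})$ is
  $\sqrt n\sigma_n$-Lipschitz. Applying A3 to $\{f_n\le m_n\}$ and to
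  $\{f_n\ge m_n\}$ gives
  \begin{equation}
    \label{eqn:conc}
    \eta_n(\eps):=\rho_n(\abs{f_n-m_n}\ge\eps)
    \le2Ke^{-\kappa\eps^2/\sigma_n^2}\to0
    \quad\text{almost surely},
  \end{equation}
  where the bound is read as $0$ if $\sigma_n=0$.

  Each side of the claimed equivalence implies that $m_n\to Y$ in
  distribution. For (a) this is immediate. If instead
  $R_n(t)-Q_n(t)\to0$ in $L^1$ on $C$, then $\E R_n(t)\to P(Y>t)$ on
  $C$. This says that $f_n\to Y$ in distribution under
  $P\otimes\rho_n$, and \eqref{eqn:conc} transfers the convergence to
  $m_n$. It may thus be assumed from now on.

  For $t\in C$, put $I=\ind{Y>t}$, $J_n=\ind{m_n>t}$, and
  $q_n=\E[I\mid\mathcal{F}_n]$. By L2, $\E\abs{Q_n(t)-q_n}\to0$.
  Moreover,
  \[
    \E\abs{R_n(t)-J_n}\le\E\eta_n(\eps)+P(\abs{m_n-t}\le\eps),
  \]
  and letting $n\to\infty$ and then $\eps\to0$ shows that the left side
  tends to $0$. So $R_n(t)-Q_n(t)\to0$ in $L^1$ exactly when
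  $J_n-q_n\to0$ in $L^1$. As $J_n\in\{0,1\}$,
  \[
    \E\abs{I-q_n}=2\E[q_n(1-q_n)]\le2\E\abs{J_n-q_n}.
  \]
  Hence $J_n-q_n\to0$ if and only if $q_n\to I$ and $J_n\to I$, all in
  $L^1$. Taken over all $t\in C$, the first of these two conditions is
  (b), and the second follows from (a). The second also implies (a):
  apply it at the points of a finite grid in $C$ of mesh less than
  $\eps$ whose endpoints enclose $Y$ with probability at least
  $1-\eps$.
\end{proof}

If the $X_i$ are independent and $c_n\to0$, then $Y$ is unaffected by
changing finitely many coordinates and is constant by Kolmogorov's
zero-one law. Condition (b) is then automatic, and only the centring
condition (a) remains.

For the sample mean, centring restores almost sure convergence as well.
Take $\mu=0$ in Example~\ref{ex:mean}, and let $t\ne0$. By
\eqref{eqn:mean}, $R_n(t)\to\ind{0>t}$ almost surely. The theorem of
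\citet{HSU1947} states that
$\sum_nP(\abs{n^{-1}\sum_{i\le n}X_i}>\eps)<\infty$ for every $\eps>0$
when the $X_i$ are independent, identically distributed, centred, and
of finite variance. Summing as in \eqref{eqn:sum} gives
$Q_n(t)\to\ind{0>t}$ almost surely, and \eqref{eqn:claim} follows.

\subsection{Remark on group selection}

Under A2, A3, and \eqref{eqn:metric}, condition D has a simple form.
Let $\Pi_n=\int\pi_g\,d\rho_n(g)$ be the orthogonal projection onto the
vectors fixed by $G_n$. Apply \eqref{eqn:conc} to the statistic
$c_nx_i$ and integrate over $\eps$. This shows that
$c_n(\pi_gX^{(n)})_i$ is within $O(\sigma_n)$ of its median in
$L^1(\rho_n)$, and hence within $O(\sigma_n)$ of its mean
$c_n(\Pi_nX^{(n)})_i$. Therefore D holds if and only if
$c_n(\Pi_nX^{(n)})_i\to0$ almost surely for each $i$. In particular,
Theorem~\ref{thm:main} covers every such family that has no nonzero
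fixed vectors.

\section{Discussion}

When the statistics converge everywhere, asymptotic invariance comes
from one deterministic fact: up to a small error, the distance from
$T_n$ to a constant is controlled by finitely many coordinates. The
group enters only through the size of those coordinates after
randomization, and a second moment is enough to bound them.

The same fact limits the statistical use of the result. Both
distributions collapse to the point $\tau$, so the critical values of a
randomization test converge to the one threshold at which
\eqref{eqn:claim} can fail. Control of the size of a test requires a
comparison on the scale of the fluctuations of $T_n$, as in
\citet{ROMANO1990} and \citet{CHUNG2013}. A necessary and sufficient
condition for the almost sure part of \eqref{eqn:claim} under L2 alone
is not obtained here.

\end{document}
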